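# Stalling and rank loss of iterative ensemble smoothers with few, accurate observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble randomized maximum likelihood (EnRML) and the transform variant of the iterative ensemble Kalman smoother (IEnKS) repeat the ensemble Kalman update in order to correct for nonlinearity. This paper shows that, with $P$ accurate observations and $N\ge P+2$ members, the repetitions typically correct nothing. Under a nondegeneracy condition, and for small observation error $\sigma$, every full-step iterate lies within $O(\sigma)$ of the first, the data misfit remains of order one, and the ensemble coefficients converge geometrically to a matrix of rank $N-P$. The condition holds for almost every prior ensemble if $N\ge2(P+1)^2$, the model is analytic, and no nonzero linear combination of its components is affine. For generic polynomial models of sufficient degree, $N=P+2$ is enough, whereas $N=P+1$ yields Newton's method. A bounded Levenberg–Marquardt parameter does not rescue EnRML. For weakly nonlinear models satisfying a spectral condition, and noise small relative to the nonlinearity, neither does any choice of step lengths.

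## 1 Introduction

Iterative ensemble smoothers solve nonlinear inverse problems by Gauss–Newton iteration, with the Jacobian replaced by a regression on the current ensemble. The stochastic version is EnRML [Gu and Oliver, 2007; Chen and Oliver, 2012, 2013]. The deterministic version is the IEnKS [Sakov et al., 2012; Bocquet and Sakov, 2014]. For both, the first iterate is an ensemble Kalman filter (EnKF) update, and the later ones are meant to improve on it.

This paper proves lower bounds on their data misfit that hold for any number of iterations. Section 2 defines the methods, section 3 states the results, and section 4 gives examples. The proofs of the general results are collected in appendix A.

### 1.1 Rank preservation and its limits

Raanes et al. [2019] reformulated EnRML in terms of an $N\times N$ coefficient matrix $W_i$, which is inverted at each iteration. They proved that the EnKF preserves the rank of the ensemble almost surely (their Theorem 2), and conjectured the same for each EnRML iteration. They also argued for regressing directly on the coefficients instead of passing through the state space, and suggested that the freedom to keep iterating explains the advantage of EnRML over annealing.

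The present results show how far these points can be taken when the observations are accurate and $N\ge P+2$.

- **Rank preservation does not extend to the limit.** Under the nondegeneracy condition, $P$ singular values of $W_i$ are at most $(C\sigma)^i$, although every $W_i$ is invertible. This does not contradict the conjecture, which concerns finite $i$, but it excludes any version that is uniform in $i$.
- **Further iterations need not help.** Under the same condition, all of them together move the ensemble by $O(\sigma)$, while the error to be corrected is of order one.
- **Direct regression can be much worse than chained regression.** In a scalar monotone example, the original EnRML fits the perturbed data to $O(\sigma^2)$ and the revised one stalls.

The mechanism is geometric. An update with accurate data places the members close to a flat of codimension $P$ in coefficient space. The model is not affine along this flat. The regression attributes that nonlinearity to the small thickness of the ensemble, and so reports a very large sensitivity across the flat. The next update returns the members to nearly the same flat, only more tightly.

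### 1.2 Related work

Degeneration of the interpolation points is a classical difficulty of multipoint secant methods [Gragg and Stewart, 1976], and a floor on the singular values of the transform has been used as a safeguard in the iterative EnKF [Sakov et al., 2012]. Evensen et al. [2019] retain the chained regression for nonlinear models whose state dimension is below $N-1$. Section 4.2 gives a rigorous reason for doing so.

Wu et al. [2019] describe "early stopping" of an EnKF that assimilates the same data repeatedly. There, the gain vanishes because the covariance entering it shrinks. In the methods studied here that covariance is fixed, and the gain vanishes because the estimated sensitivity diverges. Mandel et al. [2013] give an example in which Gauss–Newton iteration fails to converge, whereas the iterations below converge quickly to a wrong answer. Chada et al. [2021] analyse related schemes for linear models. I know of no published result that identifies the small-noise limit of EnRML or the IEnKS for general nonlinear models at finite $N$.

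## 2 The smoothers

### 2.1 The inverse problem

The unknown $x\in\mathbb R^M$ is observed as $y=\mathcal M(x)+\delta\in\mathbb R^P$, where $\delta\sim\mathcal N(0,\sigma^2I)$. Any fixed error correlation can be absorbed into $\mathcal M$. The datum $y$ is held fixed as $\sigma$ varies.

The prior members $x_1,\dots,x_N$ form the columns of $E$. Let $\Pi=I-\mathbf 1\mathbf 1^{\mathsf T}/N$, so that the prior anomalies are $X=E\Pi$. A *coefficient matrix* is an $N\times N$ matrix with $\mathbf 1^{\mathsf T}W=\mathbf 1^{\mathsf T}$. It represents the ensemble $EW$, whose anomalies are $XW\Pi$ and whose scaled misfit is

$$F(W)=\frac{\mathcal M(EW)-y\mathbf 1^{\mathsf T}}{\sqrt{N-1}}. \tag{1}$$

Here $\mathcal M$ acts column-wise. Norms are operator norms, so a lower bound on $\|F(W)\|$ also bounds the root-mean-square misfit of the members from below. The superscript $+$ denotes the pseudo-inverse.

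### 2.2 EnRML and the IEnKS

Both methods start from $W_0=I$ and compute

$$F_i=F(W_i),\qquad A_i=F_iW_i^{-1},\qquad Y_i=A_i\Pi. \tag{2}$$

Thus $A_i$ is the affine interpolant of the misfit on the current members, and $Y_i$ is its linear part. If some $W_i$ is singular, the method is said to *break down*, and $W_i$ is its last iterate.

In this scaling, Algorithm 1 of Raanes et al. [2019] reads

$$W_{i+1}=W_i+\big[Y_i^{\mathsf T}Y_i+(1+\lambda_i)\sigma^2I\big]^{-1}\big[\sigma^2(I-W_i)+Y_i^{\mathsf T}(\sigma Z-F_i)\big]. \tag{3}$$

The $P\times N$ matrix $Z$ holds the observation perturbations. It is drawn once, independently of $E$, with independent $\mathcal N(0,1/(N-1))$ entries. The numbers $\lambda_i\in[0,\lambda]$ are Levenberg–Marquardt parameters, and $\lambda=0$ gives the Gauss–Newton variant.

The transform variant of the IEnKS [Sakov et al., 2018, Algorithm 1 without model error] has $W_i=T_i+w_i\mathbf 1^{\mathsf T}$, with $T_0=I$, $w_0=0$ and

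$$\begin{aligned}
T_{i+1}&=(I+Y_i^{\mathsf T}Y_i/\sigma^2)^{-1/2},\\
w_{i+1}&=w_i-(Y_i^{\mathsf T}Y_i+\sigma^2I)^{-1}(\sigma^2w_i+Y_i^{\mathsf T}F_i\mathbf 1/N).
\end{aligned} \tag{4}$$

Since $T_i\mathbf 1=\mathbf 1$ and $\mathbf 1^{\mathsf T}w_i=0$, one has $\det W_i=\det T_i>0$. The IEnKS therefore never breaks down. For this method, set $Z=0$ and $\lambda=0$.

### 2.3 A common form

The small parameter in what follows is

$$\eta=\sigma(1+\|Z\|)+\lambda\sigma^2.$$

When $Y_i$ has rank $P$, define

$$Q_i=I-Y_i^+A_i,\qquad \Theta_i=A_iW_{i+1}.$$

Since $A_iY_i^+=I$, the coefficient matrix $Q_i$ is idempotent. It projects each member onto the flat where the interpolant equals the data. On $\mathbf 1^\perp$ it acts as an orthogonal projector.

**Lemma 1 (Common form).** *If $Y_i$ has rank $P$, then both methods satisfy*

$$W_{i+1}=Q_i\big[\theta_iW_i+(1-\theta_i)I\big]+Y_i^+\Theta_i,\qquad\theta_i=\frac{\lambda_i}{1+\lambda_i}. \tag{5}$$

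*Suppose also that $\eta\le1$ and that $\|Y_i^+\|$, $\|Y_i^+A_i\|$ and $\|F_i\|$ are at most $\Lambda$. Then $\|\Theta_i\|\le C\eta$, and for EnRML $\|\Theta_i-\sigma Z\|\le C(1+\lambda)\sigma^2$. The constant $C$ depends only on $\Lambda$.*

## 3 Stalling

### 3.1 The noise-free update

If $Y_0$ has rank $P$, then $EQ_0$ is the limit of the EnKF update as $\sigma\to0$. Its misfit is $F_*=F(Q_0)$. Regressing this misfit on the prior predictions gives the $P\times P$ matrix

$$B=F_*Y_0^+.$$

**Definition 1.** The model, datum and prior ensemble are *nondegenerate* if $Y_0$ has rank $P$ and $B$ is invertible.

For an affine model $F_*=0$, so nondegeneracy is a form of nonlinearity. It requires $N\ge P+2$. Indeed, $N\le P$ makes $Y_0$ rank deficient, and $N=P+1$ gives $Q_0\Pi=0$ and hence $B=0$.

### 3.2 Full steps

**Theorem 1 (Stalling and collapse).** *Assume nondegeneracy. Let $\kappa\ge1$ bound $\|A_0\|$, $\|Y_0^+\|$, $\|F_*\|$ and $\|B^{-1}\|$, and suppose that*

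$$\|F(W)-F_*\|\le\kappa\|W-Q_0\|$$

*for all coefficient matrices with $\|W-Q_0\|\le1$. There are $\eta_0,C>0$, depending only on $\kappa$, such that for $\eta\le\eta_0$ every iterate $W_i$, $i\ge1$, of (3) or (4) satisfies:*

- *(a) $\|W_i-Q_0\|\le C\eta$;*
- *(b) $\|F_i\|\ge\|F_i\Pi\|\ge1/(2\kappa^2)$;*
- *(c) $W_i$ has $P$ singular values that are at most $(C\eta)^i$.*

*If there is no breakdown, then $W_i$ converges geometrically to a matrix $W_\infty$ of rank $N-P$, and $W_\infty\Pi$ is an orthogonal projector of rank $N-1-P$. If $ZY_0^+$ is invertible and $E,Z,\lambda$ are fixed, then EnRML does not break down for any sufficiently small $\sigma$.*

A suitable $\kappa$ exists whenever $\mathcal M$ is locally Lipschitz. If $X$ has rank $N-1$, the limiting anomalies have rank exactly $N-1-P$. For the Gauss–Newton methods this is the largest possible loss, because $W_i-I$ always has rank at most $P$.

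By (b), the spread of the predicted observations stays of order one, however accurate the data are. The ensemble is thus too wide in the observed quantities, while its coefficients collapse in $P$ directions.

### 3.3 Which models stall

Call a model *fully nonlinear* if $c^{\mathsf T}\mathcal M$ is not affine for any $c\ne0$. For $P=1$ this just means that $\mathcal M$ is not affine.

**Theorem 2 (Nondegeneracy is typical).** *Fix any $y\in\mathbb R^P$.*

- *(a) Let $\mathcal M$ be real-analytic on $\mathbb R^M$ and $N\ge2(P+1)^2$. If $\mathcal M$ is fully nonlinear, then Lebesgue-almost every $E$ is nondegenerate. Otherwise no $E$ is.*
- *(b) Let $N\ge P+2$ and $d\ge2N-1$. For almost every polynomial model of degree at most $d$, almost every $E$ is nondegenerate.*

Given a nondegenerate $E$, the Gaussian matrix $ZY_0^+$ is almost surely invertible. The two theorems therefore combine as follows.

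**Corollary 1.** *Draw the members independently from a Gaussian with invertible covariance, and fix $\lambda$. Take a fully nonlinear model as in Theorem 2(a), or a generic polynomial as in Theorem 2(b). Almost surely there are $\sigma_0,c,C>0$ such that, for all $\sigma\le\sigma_0$, neither smoother breaks down, and*

$$\sup_{i\ge1}\|W_i-W_1\|\le C\sigma,\qquad \inf_{i\ge1}\|F_i\|\ge c,\qquad \operatorname{rank}W_\infty=N-P.$$

### 3.4 One member fewer

The threshold $N=P+2$ is sharp. With one member fewer, the first update shrinks the ensemble in every direction, and the regression becomes an accurate finite difference.

**Proposition 1.** *Let $N=P+1$ and $\lambda=0$, let $\mathcal M$ be $C^2$, and let $Y_0$ have rank $P$. Let $x^{(1)}$ be the common column of $EQ_0$. Let $x^{(2)},x^{(3)},\dots$ be the subsequent Newton iterates for $\mathcal M(x)=y$ in the affine span of the members, and assume that each $\mathcal M'(x^{(j)})X$ has rank $P$. Then, almost surely, for either smoother and each fixed $i\ge1$, every column of $EW_i$ tends to $x^{(i)}$ as $\sigma\to0$.*

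### 3.5 Shorter steps

A common response to poor convergence is to shorten the steps. Let $\Psi_i$ be the right-hand side of (3) with $\lambda_i=0$, and consider

$$W_{i+1}=(1-\gamma_i)W_i+\gamma_i\Psi_i,\qquad0<\gamma_i\le1. \tag{6}$$

The step lengths may be chosen adaptively, with full knowledge of the model.

Suppose that $\mathcal M(x)-y=\ell(x)+\varepsilon\varphi(x)$, where $\ell$ is affine, $\varphi$ is $C^1$, and $\varepsilon>0$. Then

$$F(W)=GW+\varepsilon\Phi(W),\qquad G=\frac{\ell(E)}{\sqrt{N-1}},\qquad\Phi(W)=\frac{\varphi(EW)}{\sqrt{N-1}}.$$

Assume that $G\Pi$ has rank $P$, and put

$$R=(G\Pi)^+,\qquad Q^\circ=I-RG,\qquad B^\circ=\Phi(Q^\circ)R.$$

**Theorem 3 (Arbitrary step lengths).** *Suppose that $B^\circ$ has no eigenvalue in $(-\infty,0]$. There are $c,c'>0$, depending only on $E$, $\ell$ and $\varphi$, with the following property. If $\varepsilon\le c$ and $\sigma(1+\|Z\|)\le c\varepsilon$, then for every sequence of step lengths, every iterate of (6) satisfies*

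$$\|F_i\|\ge c'\varepsilon.$$

*If moreover $\sum_i\gamma_i=\infty$ and there is no breakdown, then $W_i$ converges to a matrix of rank $N-P$.*

The ratio of misfit to noise is thus at least $c'\varepsilon/\sigma$, which is unbounded as $\sigma\to0$. The order $\varepsilon$ is already achieved by a single EnKF update.

## 4 Examples

### 4.1 Large ensembles

The constants of Theorem 1 depend on $N$ only through $\kappa$. The following example shows that enlarging the ensemble need not help.

Let $P=1$, and let $\mathcal M$ apply

$$g(t)=t+\tfrac12\tanh t$$

to the first coordinate of $x$. The members are independent, and this coordinate has a standard normal prior. The other coordinates, of which there may be any number, play no role. Since $1\le g'\le3/2$, the posterior of the first coordinate concentrates within $O(\sigma)$ of $g^{-1}(y)$.

**Proposition 2.** *For every $y$ outside a discrete set, there is a $\kappa$ for which the hypotheses of Theorem 1 hold with probability tending to one as $N\to\infty$.*

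*Proof.* Let $t\sim\mathcal N(0,1)$, $K=\mathbb E[tg(t)]/\mathbb E[g(t)^2]$ and $\rho=t-Kg(t)$. Note that $0<K<1$ and $\mathbb E[g(t)]=\mathbb E[\rho g(t)]=0$.

The map $F$ is Lipschitz with constant $3/2$ times the sample standard deviation of the first coordinate. By the law of large numbers, the sample gain tends to $K$. As $g$ is Lipschitz, $\|A_0\|$, $\|Y_0^+\|$ and $\|F_*\|$ have finite limits, and $B\to\beta(y)/\mathbb E[g(t)^2]$, where

$$\beta(y)=\mathbb E[g(t)g(\rho+Ky)]=\tfrac12\mathbb E[g(t)\tanh(\rho+Ky)].$$

The function $\beta$ is real-analytic, so it suffices to show that it is not constant. Its derivative is $\frac K2\int\operatorname{sech}^2(r+Ky)\,\mu(dr)$, where $\mu(dr)=\mathbb E[g(t);\rho\in dr]$ is a finite signed measure. This measure is nonzero, because the event $\rho>1$ has positive probability and forces $t>0$. The Fourier transform of $\operatorname{sech}^2$ has no zeros, so $\beta'\not\equiv0$. $\square$

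Also $\|Z\|\to1$ for EnRML. Hence, for such $y$ and any fixed, sufficiently small $\sigma$, conclusions (a)–(c) hold with probability tending to one as $N\to\infty$.

### 4.2 Chained versus direct regression

Keep the same model, with $M=1$. The original EnRML regresses on the state, which amounts to the chained regression of Raanes et al. [2019, section 3.6.3]. Its iteration is

$$x_{k,i+1}=x_k+K_i\big[y_k-g(x_{k,i})-s_i(x_k-x_{k,i})\big],\qquad K_i=\frac{vs_i}{vs_i^2+\sigma^2}.$$

Here $y_k$ is the perturbed observation, $v$ is the prior sample variance, and $s_i$ is the least-squares slope of $g$ on the current members. This slope is a weighted mean of secant slopes, so $s_i\in[1,3/2]$. Should the members coincide, take it to be the derivative.

Put $x_k^\circ=g^{-1}(y_k)$. For some secant slope $\tilde s\in[1,3/2]$,

$$x_{k,i+1}-x_k^\circ=(1-K_is_i)(x_k-x_k^\circ)+K_i(s_i-\tilde s)(x_{k,i}-x_k^\circ).$$

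Since $0\le1-K_is_i\le\sigma^2/v$ and $|K_i(s_i-\tilde s)|\le1/2$,

$$\limsup_{i\to\infty}|x_{k,i}-x_k^\circ|\le\frac{2\sigma^2}{v}|x_k-x_k^\circ|.$$

The original method therefore fits the perturbed data to $O(\sigma^2)$. By Corollary 1, for every $y$ and every $N\ge8$, the revised method (3) almost surely retains a misfit of order one as $\sigma\to0$.

The two methods coincide when $X$ has rank $N-1$. Consequently, appending $N-2$ independent, unobserved Gaussian coordinates to the state makes the original method stall as well.

### 4.3 A parabola

Let the state be $(a,b)\sim\mathcal N(0,I_2)$, with $\mathcal M(a,b)=a+\varepsilon b^2$, $y=0$ and $N\ge3$. If $K$ is the sample regression slope of $b$ on $a$, then

$$B^\circ=\frac{\sum_k(a_k-\bar a)(b_k-Ka_k)^2}{\sum_k(a_k-\bar a)^2}.$$

This rational function is nonzero at $a=(2,-1,-1,0,\dots,0)$, $b=(0,1,-1,0,\dots,0)$, so it is almost surely nonzero. It changes sign when all the $a_k$ do. Hence Theorem 3 applies to a set of prior ensembles of probability exactly $1/2$.

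## 5 Summary

For nondegenerate problems with small observation error, full-step EnRML and the transform IEnKS reproduce the EnKF up to $O(\sigma)$, however long they are run. Their coefficient matrices lose one rank per observation in the limit. This is the typical behaviour for fully nonlinear analytic models once $N\ge2(P+1)^2$, and for generic polynomials of sufficient degree from $N=P+2$ onwards. Under the weak-nonlinearity and spectral assumptions of Theorem 3, no step-length rule removes the failure of EnRML.

The stalling results do not cover problems with $P\ge N-1$, which include many large applications. Nor do they cover short steps for strongly nonlinear models, or variants that bound the thickness of the ensemble from below. The mechanism suggests that such a bound matters for accuracy even in exact arithmetic.

## Appendix A: Proofs

### A.1 Preliminary

*Proof of Lemma 1.* Drop the index $i$ on $A,Y,F,\theta$, and put $\widetilde W=\theta W_i+(1-\theta)I$ and $s^2=(1+\lambda_i)\sigma^2$. The matrices $A$ and $Y$ agree on $\mathbf 1^\perp$, which contains the columns of any difference of coefficient matrices.

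For EnRML, use $s^2(\widetilde W-W_i)=\sigma^2(I-W_i)$ and $F+Y(\widetilde W-W_i)=A\widetilde W$ to rewrite (3) as

$$W_{i+1}=\widetilde W+Y^{\mathsf T}(YY^{\mathsf T}+s^2I)^{-1}(\sigma Z-A\widetilde W).$$

Multiplication by $A$ gives

$$\Theta_i=\sigma Z+(YY^{\mathsf T}+s^2I)^{-1}\big[\sigma^2A+\lambda_i\sigma^2F-s^2\sigma Z\big]. \tag{7}$$

For the IEnKS, $F\mathbf 1/N=A\mathbf 1/N+Yw_i$, so $w_{i+1}=-Y^{\mathsf T}(YY^{\mathsf T}+\sigma^2I)^{-1}A\mathbf 1/N$. Hence

$$\Theta_i=\sigma(YY^{\mathsf T}+\sigma^2I)^{-1/2}Y+\sigma^2(YY^{\mathsf T}+\sigma^2I)^{-1}A(I-\Pi). \tag{8}$$

In both cases the columns of $W_{i+1}-\widetilde W$ lie in the row space of $Y$. This difference therefore equals $Y^+(\Theta_i-A\widetilde W)$, which is (5).

The first term of (8) has norm at most $\sigma$. The remaining bounds follow from $(YY^{\mathsf T})^{-1}=(Y^+)^{\mathsf T}Y^+$, which gives $\|(YY^{\mathsf T}+s^2I)^{-1}\|\le\Lambda^2$ and $\|(YY^{\mathsf T}+s^2I)^{-1}A\|\le\Lambda^2$. $\square$

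Since $A_i$ will diverge, it is represented as a quotient. Let $R$ be any $N\times P$ matrix with $\Pi R=R$. Suppose that $W_i$ is invertible and

$$V_iW_i=S_iF_i,\qquad V_iR=I. \tag{9}$$

Then $V_i=S_iA_i$ and $S_iY_iR=I$. So $S_i$ is invertible, $Y_i$ has rank $P$, and

$$Y_i^+=(V_i\Pi)^+S_i,\qquad Q_i=I-(V_i\Pi)^+V_i. \tag{10}$$

The formula $J^+=J^{\mathsf T}(JJ^{\mathsf T})^{-1}$ shows that $Q_i$ is a Lipschitz function of $V_i$ wherever $\|V_i\|$ and $\|(V_i\Pi)^+\|$ are bounded.

### A.2 Proof of Theorem 1

All constants depend only on $\kappa$. Take $R=Y_0^+$, so that $(V_0,S_0)=(A_0,I)$ satisfies (9).

**A bordered system.** Consider the square linear system

$$VW-SF(W)=H_1,\qquad VR=H_2 \tag{11}$$

for $V\in\mathbb R^{P\times N}$ and $S\in\mathbb R^{P\times P}$. At $W=Q_0$, the identities $Q_0R=0$ and $Q_0+RA_0=I$ force

$$S=-H_1RB^{-1},\qquad V=H_1+SF_*+H_2A_0.$$

The system is thus invertible, with bounded inverse. By perturbation, there are $\rho\in(0,1]$ and $C_1\ge1$ such that, whenever $\|W-Q_0\|\le\rho$, it is uniquely solvable and

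$$\|V\|+\|S\|\le C_1(\|H_1\|+\|H_2\|). \tag{12}$$

**Induction.** Let $q=C_1C_2\eta$, with $C_2$ chosen below, and take $\eta_0\le1$ so small that $q\le1/(4\kappa)$. Suppose that $W_0,\dots,W_i$ are invertible and that, for $1\le j\le i$, equation (9) holds with

$$\|W_j-Q_0\|\le\rho,\qquad\|V_j-V_{j-1}\|+\|S_j\|\le q^j. \tag{13}$$

Then $\|V_j-A_0\|\le2q\le1/(2\kappa)$, and so $\|(V_j\Pi)^+\|\le2\kappa$. By (10), for $0\le j\le i$,

$$\|Y_j^+\|\le2\kappa q^j,\qquad\|Y_j^+A_j\|\le2\kappa(\kappa+1),\qquad\|F_j\|\le2\kappa.$$

Lemma 1 gives $\|\Theta_j\|\le C_2\eta$, which fixes $C_2$. Moreover, $\|Q_j-Q_{j-1}\|\le Cq^j$ for $j\ge1$.

Put $U_j=W_j-Q_{j-1}$. By (5), $U_1=Y_0^+\Theta_0$, and for $j\ge1$

$$U_{j+1}=\theta_jQ_j(W_j-Q_j)+Y_j^+\Theta_j.$$

The columns of $W_j-Q_j$ lie in $\mathbf 1^\perp$, where $Q_j$ has norm at most one. Therefore

$$\|U_{j+1}\|\le\theta_j\|U_j\|+Cq^j. \tag{14}$$

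Summing gives $\|U_{i+1}\|\le Cq$, and hence $\|W_{i+1}-Q_0\|\le Cq$. This is at most $\rho$ once $\eta_0$ is small enough.

Now define $(V_{i+1},S_{i+1})$ by (9), using the solvability of (11). The key identity is

$$V_iW_{i+1}=S_i\Theta_i. \tag{15}$$

It shows that $(V_{i+1}-V_i,\,S_{i+1})$ solves (11) at $W=W_{i+1}$, with $H_1=-S_i\Theta_i$ and $H_2=0$. By (12), its norm is at most $C_1q^iC_2\eta=q^{i+1}$. This closes the induction and proves (a).

**The other conclusions.** Since $B=F_*\Pi Y_0^+$, one has $\|F_*\Pi\|\ge\kappa^{-2}$. Together with (a), this gives (b) after reducing $\eta_0$.

Since $V_iR=I$, the smallest singular value of $V_i$ is at least $1/\kappa$. By (15), $W_{i+1}^{\mathsf T}$ has norm at most $Cq^{i+1}$ on the $P$-dimensional row space of $V_i$. This gives (c).

In the absence of breakdown, (13) shows that $V_i$ converges geometrically to some $V_\infty$. Also $U_i\to0$ geometrically, by (14) and $\theta_j\le\lambda/(1+\lambda)<1$. Thus

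$$W_\infty=I-J^+V_\infty,\qquad W_\infty\Pi=\Pi-J^+J,\qquad J=V_\infty\Pi.$$

These matrices have the stated properties, since $J$ has rank $P$ and $V_\infty J^+=I$.

Finally, fix $E,Z,\lambda$, and suppose that $W_{i+1}v=0$ for a unit vector $v$. By (a), $Q_0v=O(\sigma)$, so $v=Y_0^+A_0v+O(\sigma)$. In particular, $|A_0v|$ is bounded below for small $\sigma$. By Lemma 1,

$$0=\Theta_iv=\sigma\big(ZY_0^+A_0v+O(\sigma)\big),$$

uniformly in $i$. This is impossible for small $\sigma$ if $ZY_0^+$ is invertible. $\square$

### A.3 Proof of Theorem 2

Write $f=\mathcal M-y$ and $h=(1,f)\in\mathbb R^{P+1}$. If $c^{\mathsf T}f$ is affine and $Y_0$ has rank $P$, then $c^{\mathsf T}F_*=c^{\mathsf T}A_0Q_0=0$. This proves the negative statement in (a).

Assume now that $f$ is analytic and fully nonlinear. Two standard facts are used repeatedly. A nonzero analytic function on a connected open set vanishes only on a null set. If the components of a map into $\mathbb R^r$ are linearly independent, then its values at some $r$ points form a basis.

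**Step 1: one ensemble suffices.** The matrix $Y_0$ has rank $P$ exactly when the vectors $h(x_k)$ span $\mathbb R^{P+1}$. Such ensembles form an open set $\Omega$ of full measure, on which $\det B$ is analytic.

This set is connected. To see it, fix a reference ensemble in which any $P+1$ members have independent $h$-values. Given $E\in\Omega$, hold $P+1$ spanning members fixed and move $P+1$ others to their reference positions, which is possible as $N\ge2P+2$. Then move all the remaining members to theirs. The path stays in $\Omega$. It therefore suffices to find one nondegenerate ensemble.

**Step 2: reduction to $M\le P$.** For any point $a$, the components of

$$r_a(x)=f(x)-f(a)-f'(a)(x-a)$$

are linearly independent. Choose $P$ points at which the values of $r_a$ form a basis. These points and $a$ span a flat of dimension at most $P$. If $c^{\mathsf T}f$ were affine on this flat, then $c^{\mathsf T}r_a$ would vanish there, forcing $c=0$. So the restriction of $f$ is fully nonlinear. Placing all members in the flat, we may assume $M\le P$.

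**Step 3: base points.** This is a familiar general-position argument for secant planes. For almost every choice of $a_0,\dots,a_P$, the $h(a_j)$ form a basis of $\mathbb R^{P+1}$ and, for each $j$, the $r_{a_j}(a_l)$ with $l\ne j$ form a basis of $\mathbb R^P$. Fix such points. Define $b$ and $K$ by $a_j=b+Kf(a_j)$ for all $j$, and put

$$\chi(x)=x-Kf(x).$$

Then $\chi(a_j)=b$ and $Kr_{a_j}(a_l)=\chi'(a_j)(a_l-a_j)$. The range of $\chi'(a_j)$ thus contains that of $K$. As $\chi'(a_j)+Kf'(a_j)=I$, each $\chi'(a_j)$ is invertible.

Suppose that an ensemble satisfies

$$\sum_k[\chi(x_k)-b]\,h(x_k)^{\mathsf T}=0, \tag{16}$$

and that $\Gamma=\sum_kh(\chi(x_k))\,h(x_k)^{\mathsf T}$ is invertible. Then the $h(x_k)$ span $\mathbb R^{P+1}$, and (16) is the normal equation for regressing $x$ on $f$. Hence the columns of $EQ_0$ are the $\chi(x_k)$. The Schur complement of the corner entry $N$ in $\Gamma$ equals $(N-1)BY_0Y_0^{\mathsf T}$, so the ensemble is nondegenerate. It remains to construct such an ensemble.

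**Step 4: independence.** Let $u(t)=(t-b,h(t))\in\mathbb R^{M+P+1}$. Its components are linearly independent on every open set. The entries of the matrix $u(\chi(x))h(x)^{\mathsf T}$ are then linearly independent functions of $x$.

Indeed, suppose that $u(\chi(x))^{\mathsf T}Dh(x)\equiv0$ for a constant matrix $D$. Every $t$ near $b$ has a preimage under $\chi$ near each $a_j$, and the $h$-values of these $P+1$ preimages form a basis. Hence $u(t)^{\mathsf T}D=0$ near $b$, and $D=0$.

One of the entries is the constant $1$. Collect the other

$$L=(M+P+1)(P+1)-1$$

entries in a map $\psi$. No nonzero combination of its components is constant, on any open set. Consequently, every neighbourhood of $a_0$ contains $L$ points at which the ranges of $\psi'$ together span $\mathbb R^L$.

**Step 5: construction.** Put $L$ members at such points, very close to $a_0$. Reserve $P+1$ members $z_0,\dots,z_P$, and put all others at $a_0$. There are enough members, since $L+P+1<2(P+1)^2$.

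The map $(z_j)\mapsto\sum_j[\chi(z_j)-b]h(z_j)^{\mathsf T}$ vanishes at $(a_j)$. Its derivative there is $(v_j)\mapsto\sum_j\chi'(a_j)v_jh(a_j)^{\mathsf T}$, which is an isomorphism. The contribution of the other members to (16) is arbitrarily small, so the $z_j$ can be chosen to cancel it.

At the resulting ensemble, $E\mapsto\sum_k\psi(x_k)$ is a submersion. We can therefore retain (16) while making an arbitrary small change to all entries of $\Gamma$ except its corner $N$. Some such change makes $\Gamma$ invertible. This proves (a).

**Part (b).** Both $\det(Y_0Y_0^{\mathsf T})$ and $\det B$ are rational functions of $E$ and the polynomial coefficients. By Fubini's theorem, one nondegenerate example suffices.

Choose a row vector $\xi\in\mathbb R^N$ with distinct entries. Since $P\le N-2$, there is a rank-$P$ matrix $Y_0$ whose rows are orthogonal to $\mathbf 1$ and $\xi$. Add constants to its rows to obtain a matrix $A_0$ whose first row, $\alpha$, has no zero entry.

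Let the first row of $E$ be $\xi+t\alpha$. The first row of $E(I-Y_0^+A_0)$ is then $\xi$. For small $t\ne0$, these $2N$ numbers are distinct. Lagrange interpolation in the first coordinate gives a model of degree at most $2N-1$ with $F(I)=F(Q_0)=A_0$. For this model $B=I$. $\square$

### A.4 Proof of Proposition 1

We show by induction that $A_i$ converges as $\sigma\to0$, and that for $i\ge1$ its limit represents the tangent map of the misfit at $x^{(i)}$. For $i=0$ there is nothing to prove.

Given the claim for $i$, the limit $\bar Y$ of $Y_i$ has rank $P=N-1$ and does not depend on $Z$. Hence $Q_i\Pi=0$, and the common column of $EQ_i$ tends to $x^{(i+1)}$. By Lemma 1, $W_{i+1}=Q_i+O(\sigma)$, which gives the convergence of the members.

By (7) and (8), $W_{i+1}\Pi/\sigma$ tends to $\bar Y^+Z\Pi$ for EnRML, and to $\bar Y^+(\bar Y\bar Y^{\mathsf T})^{-1/2}\bar Y$ for the IEnKS. Either limit is almost surely invertible on $\mathbf 1^\perp$. As $\mathbf 1^{\mathsf T}W_{i+1}=\mathbf 1^{\mathsf T}$, it follows that $W_{i+1}$ is invertible, with inverse of size $O(1/\sigma)$.

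On the members, the model differs by $O(\sigma^2)$ from its tangent map at the ensemble mean. By (2), $A_{i+1}$ differs from that tangent map by $O(\sigma)$, which completes the induction. $\square$

### A.5 Proof of Theorem 3

The symbols $O(\cdot)$ and $o(\cdot)$ are uniform in $i,\varepsilon,\sigma,Z$ and the step lengths, and $o(\cdot)$ refers to $c\to0$. In particular, $\eta=o(\varepsilon)$. The spectral assumption gives

$$\|(\tau I+\varepsilon B^\circ)^{-1}\|=O\big(1/(\tau+\varepsilon)\big)\qquad(\tau\ge0).$$

Put $C_0=1+\sup_{t\ge0}\|t(tI+B^\circ)^{-1}\|$ and $\tau_i=\prod_{j<i}(1-\gamma_j)$.

We prove by induction that (9) has a solution with $V_i=G+\Delta_i$, where

$$\|S_i\|\le C_0,\qquad\|\Delta_i\|\le\varepsilon^{2/3}. \tag{17}$$

Note that $\Delta_iR=0$ and $\Delta_iQ^\circ=\Delta_i$. Write $d_i=\varepsilon+\max_{j\le i}\|\Delta_j\|$, with $d_{-1}=\varepsilon$. Assume (17) for all $j<i$, so that $d_{i-1}^2=o(\varepsilon)$.

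**Step 1: the misfit.** For $j<i$, let $\Theta_j=A_j\Psi_j$. Lemma 1 and (10) give $\Theta_j=o(\varepsilon)$ and $\Psi_j=Q^\circ+O(d_j)$. Therefore

$$G\Psi_j=S_j\Theta_j-\Delta_j\Psi_j=-\Delta_j+o(\varepsilon).$$

By (6), $W_i=\tau_iI+\sum_{j<i}\omega_{ij}\Psi_j$, with nonnegative weights of sum $1-\tau_i$. Thus

$$W_i=Q^\circ+\tau_iRG+O(d_{i-1}),\qquad GW_i=\tau_iG-\sum_{j<i}\omega_{ij}\Delta_j+o(\varepsilon). \tag{18}$$

Since $\Phi$ is Lipschitz on bounded sets,

$$F_iR=\tau_iI+\varepsilon B^\circ+o(\tau_i+\varepsilon),\qquad F_iQ^\circ=O(d_{i-1}). \tag{19}$$

Hence $(F_iR)^{-1}=O(1/(\tau_i+\varepsilon))$. This gives the asserted bound $\|F_i\|\ge c'\varepsilon$.

**Step 2: the bordered system.** Consider the square system

$$\Delta W_i-SF_i=H,\qquad\Delta R=0.$$

By (18), $\Delta W_i=\Delta+O(d_{i-1}\|\Delta\|)$. Multiplying on the right by $R$ and by $Q^\circ$, and using (19), yields

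$$\|S\|=O\!\left(\frac{\|HR\|+d_{i-1}\|\Delta\|}{\tau_i+\varepsilon}\right),\qquad\|\Delta\|=O\big(\|HQ^\circ\|+d_{i-1}\|S\|\big).$$

As $d_{i-1}^2=o(\varepsilon)$, the system is uniquely solvable, and

$$\|\Delta\|=O\!\left(\|HQ^\circ\|+\frac{d_{i-1}\|HR\|}{\tau_i+\varepsilon}\right). \tag{20}$$

Taking $H=-GW_i$ defines $(\Delta_i,S_i)$, with $\Delta_i=O(d_{i-1})$. It follows that

$$m_i:=S_iF_iR=V_iW_iR=\tau_iI+o(\varepsilon),\qquad S_i=\tau_i(\tau_iI+\varepsilon B^\circ)^{-1}+o(1). \tag{21}$$

This proves the first bound in (17). The next two steps show that $d_i=O(\varepsilon)$, which implies the second for small $c$.

**Step 3: early iterations.** By (21), there is a constant $L$ such that $\|S_i-I\|\le1/2$ whenever $\tau_i\ge L\varepsilon$. Multiply

$$\Delta_iW_i=(S_i-I)GW_i+\varepsilon S_i\Phi(W_i)$$

by $Q^\circ$ and use (18). For such $i$, this gives

$$\|\Delta_i\|\le\tfrac12\max_{j<i}\|\Delta_j\|+O(\varepsilon).$$

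So $d_i=O(\varepsilon)$ as long as $\tau_i\ge L\varepsilon$. At the first index $i_0$ with $\tau_{i_0}<L\varepsilon$, if there is one, Step 2 gives $d_{i_0}=O(\varepsilon)$ and $m_{i_0}=O(\varepsilon)$.

**Step 4: late iterations.** Let $i_0\le j<i$. By (6),

$$V_jW_{j+1}=(1-\gamma_j)S_jF_j+\gamma_jS_j\Theta_j. \tag{22}$$

The pair $\big(\Delta_{j+1}-\Delta_j,\ S_{j+1}-(1-\gamma_j)S_j\big)$ therefore solves the system of Step 2 at index $j+1$, with

$$H=(1-\gamma_j)S_j(F_{j+1}-F_j)-\gamma_jS_j\Theta_j.$$

Since $\tau_j=O(\varepsilon)$, Step 1 gives $\Psi_j-W_j=O(d_j)$ and $G(\Psi_j-W_j)R=O(\varepsilon)$. Hence $H=O(\gamma_j\|S_j\|d_j)$ and $HR=O(\gamma_j\|S_j\|\varepsilon)$. By (20),

$$\|\Delta_{j+1}-\Delta_j\|=O(\gamma_j\|S_j\|d_j). \tag{23}$$

Multiply (22) by $R$, and add $(\Delta_{j+1}-\Delta_j)W_{j+1}R=O(\gamma_j\|S_j\|d_j^2)$. This gives

$$m_{j+1}=(1-\gamma_j)m_j+\gamma_j\|S_j\|\,o(\varepsilon).$$

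By (19), $\|S_j\|=O(\|m_j\|/\varepsilon)$. For small $c$, therefore,

$$\|m_{j+1}\|\le(1-\gamma_j/2)\|m_j\|.$$

Telescoping gives $\sum_j\gamma_j\|m_j\|\le2\|m_{i_0}\|=O(\varepsilon)$, and so $\sum_j\gamma_j\|S_j\|=O(1)$. By (23), $d_{j+1}\le d_j\big(1+O(\gamma_j\|S_j\|)\big)$. Taking the product yields $d_i=O(\varepsilon)$, which closes the induction.

**Step 5: the limit.** Suppose that $\sum_j\gamma_j=\infty$ and that there is no breakdown. Then $i_0$ exists, $m_j\to0$ and $S_j\to0$. The increments (23) are summable, so $V_j$ has a limit $V_\infty$. By (10), $\Psi_j\to I-(V_\infty\Pi)^+V_\infty$, which has rank $N-P$. The averages $W_j$ in (6) have the same limit. $\square$
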